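Claude

*Autonomous unpublished manuscript*

*Research article*

# A short proof of weak convergence for an inertial double forward-backward algorithm with a linesearch

**Abstract:** Hanjing, Jailoka and Suantai introduced an inertial double forward-backward algorithm for minimizing a sum of two convex functions, one of them differentiable, on a Hilbert space. They proved weak convergence when a minimizer exists, the stepsizes are bounded away from zero, and the inertial parameters are nonnegative and summable. We give a short, self-contained proof of this theorem. One chain of inequalities yields boundedness of the iterates, convergence of their distances to each minimizer, and convergence of the objective values at the outputs of the double step. The proof needs no auxiliary lemmas on recurrences, no vanishing residual and no demiclosedness argument. It also shows that the assumptions of uniform continuity and boundedness of the gradient on bounded sets can be removed from the theorem.

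**Keywords:** convex minimization; forward-backward splitting; linesearch; inertia; weak convergence

**Mathematics Subject Classification:** 65K05, 90C25, 90C30

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. This paper concerns the problem

$$
\underset{x\in\mathcal H}{\text{minimize}}\quad \mathcal F(x):=f_1(x)+f_2(x) \tag{1.1}
$$

under the following hypotheses.

- **(H1)** The functions $f_1,f_2:\mathcal H\to\mathbb R\cup\{\infty\}$ are proper, convex and lower semicontinuous. The convex set $D:=\operatorname{dom}f_2$ is closed and lies in $\operatorname{dom}f_1$.
- **(H2)** The function $f_1$ is differentiable on a neighborhood of $D$.

The methods below are built from the forward-backward operator

$$
FB_t(x):=\operatorname{prox}_{tf_2}\big(x-t\nabla f_1(x)\big),\qquad x\in D,\ t>0.
$$

In the classical iteration $x_{k+1}=FB_{\alpha_k}(x_k)$, the stepsize is chosen using a Lipschitz constant of $\nabla f_1$ [6]. Bello Cruz and Nghia [3] replaced Lipschitz continuity by a weaker condition.

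- **(H3)** On each bounded subset of $D$, the map $\nabla f_1$ is bounded and uniformly continuous.

They chose the stepsize by backtracking, with parameters $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$.

> **Linesearch 1.** At $x\in D$, return the first $t$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $z=FB_t(x)$ satisfies
> $$t\|\nabla f_1(z)-\nabla f_1(x)\|\le\delta\|z-x\|.$$

Kankam, Pholasa and Cholamjiak [12] took two forward-backward steps per iteration and tested them jointly, with $\delta\in(0,\frac18)$.

> **Linesearch 2.** At $x\in D$, return the first $t$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $z=FB_t(x)$ and $y=FB_t(z)$ satisfy
> $$t\max\{\|\nabla f_1(z)-\nabla f_1(x)\|,\ \|\nabla f_1(y)-\nabla f_1(z)\|\}\le\delta\big(\|z-x\|+\|y-z\|\big).$$

Hanjing, Jailoka and Suantai [10] replaced the maximum by a weighted mean and added an inertial step. Their main result [10, Theorem 3.3] assumes (H1)–(H3), the existence of a minimizer, stepsizes bounded away from zero, and nonnegative summable inertial parameters. It concludes that the iterates converge weakly to a minimizer. (Their second hypothesis is our (H2) and (H3) together.) Related inertial algorithms with linesearches are studied in [15, 17].

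The proof in [10] is the only one of that theorem known to us. After a basic inequality for the double step, it uses a lemma from [11] to bound the iterates and a lemma from [16] to make their distances to a minimizer converge. It then follows the proof of [3, Theorem 4.2]: a residual tends to zero, (H3) turns it into a vanishing subgradient of $\mathcal F$, and demiclosedness of $\partial\mathcal F$ identifies the weak cluster points. The general inertial theorem of Combettes and Glaudin [5, Theorem 3.1(vii)] does not remove this work, since it takes optimality of the cluster points as a hypothesis.

Our aim is a simpler proof of the full theorem. We follow the radius $m_k$ of the smallest ball about a minimizer that contains both points stored by the algorithm. A single chain of inequalities, (3.7) below, shows that $m_k$ converges and squeezes the distances before and after the double step to the same limit. The objective gap then tends to zero at once. Hypothesis (H3) is never used.

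Several ingredients are known. The estimate for one forward-backward step is that of [3, Proposition 4.1]; see also [2, Lemma 2.3]. Our Lemma 3.1 is a weaker form of [10, Lemma 3.2], and we prove it from the definitions. Identifying cluster points through function values is classical for proximal methods; see, for example, [9, 14]. The final uniqueness argument is Opial's [13]. The product $\prod(1+2\beta_j)$ occurs in the boundedness lemma of [11], and absorbing such factors is standard in quasi-Fejér analysis [4]. Maxima over recent iterates are familiar from nonmonotone linesearches [8], and inertia is treated as a perturbation in [7]. Our contribution is to organize the argument around (3.7), so that the other steps of the earlier proof are not needed.

Section 2 lists the textbook facts that we use. Section 3 contains the algorithm, the proof and a complexity bound. Section 4 gives two applications.

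## 2. Notations and tools

We write $\Omega$ for the set of minimizers of $\mathcal F$ and put $\mathcal F^*:=\inf\mathcal F$. Since $\mathcal F$ is finite exactly on $D$, we have $\Omega\subset D$. The metric projection onto $D$ is denoted by $P_D$. The point $\operatorname{prox}_{tf_2}(w)\in D$ is the unique minimizer of $tf_2+\frac12\|\cdot-w\|^2$.

We use only the following elementary facts; see [1].

**Fact 2.1.** Let $u,p\in D$, $w\in\mathcal H$, $t>0$ and $v=\operatorname{prox}_{tf_2}(w)$. The optimality condition for $v$ and the convexity of $f_1$ give

$$
f_2(v)-f_2(p)\le\tfrac1t\langle w-v,\,v-p\rangle, \tag{2.1}
$$

$$
f_1(u)-f_1(p)\le\langle\nabla f_1(u),\,u-p\rangle. \tag{2.2}
$$

**Fact 2.2.** The map $P_D$ is nonexpansive. A lower semicontinuous convex function is weakly lower semicontinuous. A bounded sequence in $\mathcal H$ has a weak sequential cluster point, and it converges weakly if it has only one.

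## 3. Methods and convergence analysis

Throughout this section, (H1) and (H2) hold. We first state Linesearch 3 and Method 5 of [10]. The only change is that we also admit the endpoint $\delta=\mu/4$.

> **Linesearch 3.** At $x\in D$, return the first $t$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $z=FB_t(x)$ and $y=FB_t(z)$ satisfy
> $$t\big\{\mu\|\nabla f_1(z)-\nabla f_1(x)\|+(1-\mu)\|\nabla f_1(y)-\nabla f_1(z)\|\big\}\le\delta\big(\|z-x\|+\|y-z\|\big). \tag{3.1}$$

> **Method 1.** Choose $x_1=y_0\in D$, $\sigma>0$, $\theta\in(0,1)$, $\mu\in(0,\frac12]$, $\delta\in(0,\frac\mu4]$ and numbers $\beta_k\ge0$. For $k\ge1$, let $\alpha_k$ be the output of Linesearch 3 at $x_k$, and put
> $$z_k=FB_{\alpha_k}(x_k),\qquad y_k=FB_{\alpha_k}(z_k),\qquad x_{k+1}=P_D\big(y_k+\beta_k(y_k-y_{k-1})\big). \tag{3.2}$$

All these points lie in $D$. As in [10], the convergence theorem concerns a run of the method, so each $\alpha_k$ is taken to be defined. Termination of the linesearch is a separate statement, recorded under (H3) in [10, Remark 3.1].

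**Lemma 3.1.** *For every $k\ge1$ and $p\in D$, the iterates of Method 1 satisfy*

$$
2\alpha_k\big[\mathcal F(z_k)+\mathcal F(y_k)-2\mathcal F(p)\big]\le\|x_k-p\|^2-\|y_k-p\|^2. \tag{3.3}
$$

*Proof.* Put $t=\alpha_k$, $a=\|z_k-x_k\|$ and $b=\|y_k-z_k\|$. Let $(u,v)$ be either $(x_k,z_k)$ or $(z_k,y_k)$, so that $v=FB_t(u)$. Both weights in (3.1) are at least $\mu\ge4\delta$, and hence

$$
t\|\nabla f_1(v)-\nabla f_1(u)\|\le\tfrac14(a+b). \tag{3.4}
$$

By (2.1) and (2.2),

$$
\begin{aligned}
f_2(v)-f_2(p)&\le\big\langle\tfrac1t(u-v)-\nabla f_1(u),\,v-p\big\rangle,\\
f_1(u)-f_1(p)&\le\langle\nabla f_1(u),\,u-p\rangle,\\
f_1(v)-f_1(u)&\le\langle\nabla f_1(v),\,v-u\rangle.
\end{aligned}
$$

Adding these, multiplying by $2t$ and using (3.4), we obtain

$$
\begin{aligned}
2t[\mathcal F(v)-\mathcal F(p)]&\le2\langle u-v,\,v-p\rangle+2t\langle\nabla f_1(v)-\nabla f_1(u),\,v-u\rangle\\
&\le\|u-p\|^2-\|v-p\|^2-\|v-u\|^2+\tfrac12(a+b)\|v-u\|.
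\end{aligned}
$$

Summing over the two pairs $(u,v)$ gives (3.3), because $\frac12(a+b)^2\le a^2+b^2$. $\square$

The next theorem contains [10, Theorem 3.3].

**Theorem 3.2.** *Assume (H1), (H2) and $\Omega\ne\emptyset$, and let $\{x_k\}$, $\{y_k\}$ be generated by Method 1. Suppose that $\alpha_k\ge\alpha>0$ for all $k$ and that $\sum_k\beta_k<\infty$. Then $\{x_k\}$ and $\{y_k\}$ converge weakly to the same point of $\Omega$, and $\mathcal F(y_k)\to\mathcal F^*$.*

*Proof.* Fix $p\in\Omega$ and put

$$
m_k:=\max\{\|x_k-p\|,\ \|y_{k-1}-p\|\}.
$$

Lemma 3.1 gives

$$
0\le2\alpha\,[\mathcal F(y_k)-\mathcal F^*]\le\|x_k-p\|^2-\|y_k-p\|^2. \tag{3.5}
$$

In particular, both $y_k$ and $y_{k-1}$ lie within distance $m_k$ of $p$. Since $P_D$ is nonexpansive and fixes $y_k$,

$$
\|x_{k+1}-y_k\|\le\beta_k\|y_k-y_{k-1}\|\le2\beta_km_k. \tag{3.6}
$$

The triangle inequality gives $m_{k+1}\le\|y_k-p\|+\|x_{k+1}-y_k\|$, and therefore

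$$
m_{k+1}-2\beta_km_k\ \le\ \|y_k-p\|\ \le\ \|x_k-p\|\ \le\ m_k. \tag{3.7}
$$

The products $Q_k:=\prod_{j\ge k}(1+2\beta_j)$ are finite and tend to $1$. Comparing the two ends of (3.7) shows that $Q_km_k$ is nonincreasing, so $m_k$ converges. As $\beta_k\to0$, all four terms of (3.7) have the same finite limit. Hence $\mathcal F(y_k)\to\mathcal F^*$ by (3.5), and $x_{k+1}-y_k\to0$ by (3.6).

We finish with Opial's argument. The sequence $\{y_k\}$ is bounded, and its weak cluster points lie in $\Omega$ by weak lower semicontinuity of $\mathcal F$. If $q$ and $r$ are two of them, the preceding paragraph, applied with $p=q$ and $p=r$, shows that

$$
2\langle y_k,\,q-r\rangle=\|y_k-r\|^2-\|y_k-q\|^2+\|q\|^2-\|r\|^2
$$

converges. Passing to the two subsequences gives $\langle q,q-r\rangle=\langle r,q-r\rangle$, that is, $q=r$. Thus $\{y_k\}$ converges weakly to a point of $\Omega$. Since $x_{k+1}-y_k\to0$, the sequence $\{x_k\}$ has the same weak limit. $\square$

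This completes the proof of the main theorem. The same chain also gives a complexity bound for the best iterate of the inertial method. The bound in [10, Theorem 3.4] treats the case $\beta_k\equiv0$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, with $Q_1=\prod_{j\ge1}(1+2\beta_j)$,*

$$
\min_{1\le k\le n}\mathcal F(y_k)-\mathcal F^*\le\frac{Q_1^2\,\operatorname{dist}(x_1,\Omega)^2}{2\alpha n}\qquad(n\ge1). \tag{3.8}
$$

*Proof.* By (3.7), $m_{k+1}^2\le\|y_k-p\|^2+(4\beta_k+4\beta_k^2)m_k^2$. Together with (3.5) and $Q_{k+1}\ge1$, this yields

$$
0\le2\alpha[\mathcal F(y_k)-\mathcal F^*]\le(1+2\beta_k)^2m_k^2-m_{k+1}^2\le(Q_km_k)^2-(Q_{k+1}m_{k+1})^2.
$$

Sum over $k\le n$, use $m_1=\|x_1-p\|$, and take the infimum over $p\in\Omega$. $\square$

**Remark 3.4.** The two proofs of the convergence theorem compare as follows.

| Task | Proof in [10] | Proof above |
|---|---|---|
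| Basic inequality | Both steps are expanded together, and a residual term is kept | One computation is used twice, with no residual term |
| Boundedness and limits of distances | Two quoted lemmas on recurrences, then a comparison of the limits | The chain (3.7) |
| Optimality of cluster points | $x_k-z_k\to0$, then (H3), then a vanishing subgradient, then demiclosedness of $\partial\mathcal F$ | Inequality (3.5) and lower semicontinuity |
| Uniqueness of the cluster point | Opial's lemma, quoted | The same argument, written out |

The strict inequality $\delta<\mu/4$ and Hypothesis (H3) enter the proof in [10] only through the third row. This is why Theorem 3.2 needs neither.

## 4. Applications

### 4.1. The linesearch of Kankam, Pholasa and Cholamjiak

Section 3 uses the linesearch only through (3.4). Linesearch 2 also guarantees this inequality whenever $\delta\le\frac14$. Hence Theorem 3.2 and Corollary 3.3 remain true, under their other assumptions, when $\alpha_k$ in (3.2) is produced by Linesearch 2 with $\delta\in(0,\frac14]$.

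For $\beta_k\equiv0$ this is the algorithm of [12]. When its stepsizes are bounded away from zero, the range $\delta<\frac18$ can therefore be enlarged to $\delta\le\frac14$.

### 4.2. Image restoration and regression

Both applications in [10] use the LASSO model on $\mathbb R^N$,

$$
f_1(x)=\tfrac12\|Ax-c\|_2^2,\qquad f_2(x)=\lambda\|x\|_1,
$$

where $A$ is a nonzero matrix and $\lambda>0$. Here (H1) and (H2) hold, and $\Omega\neq\emptyset$ because $\mathcal F$ is continuous and coercive.

The gradient is Lipschitz with constant $L=\|A\|^2$, so every $t\le\delta/L$ passes the test (3.1). The linesearch therefore stops with $\alpha_k\ge\alpha:=\min\{\sigma,\theta\delta/L\}$, as observed in [10, Proposition 3.5]. For any nonnegative summable sequence $\{\beta_k\}$, Method 1 thus converges in norm to a solution and satisfies (3.8).

## 5. Conclusions

The convergence theorem of Hanjing, Jailoka and Suantai follows from the standard estimate for one forward-backward step, the chain (3.7) and Opial's argument. Under (H1) and (H2), the proof needs only a minimizer, stepsizes bounded away from zero, and nonnegative summable inertial parameters. It dispenses with uniform continuity and boundedness of the gradient on bounded sets, and it admits $\delta=\mu/4$. Under the same assumptions it gives an $O(1/n)$ bound on the best objective gap among the first $n$ double steps.

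## References

1. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, New York: Springer, 2011.
2. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183–202.
3. J. Y. Bello Cruz, T. T. A. Nghia, On the convergence of the forward-backward splitting method with linesearches, *Optim. Methods Softw.*, **31** (2016), 1209–1238. arXiv:1501.02501.
4. P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, In: *Inherently parallel algorithms in feasibility and optimization and their applications*, Amsterdam: Elsevier, 2001, 115–152.
5. P. L. Combettes, L. E. Glaudin, Quasinonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods, *SIAM J. Optim.*, **27** (2017), 2356–2380. arXiv:1704.03563.
6. P. L. Combettes, V. R. Wajs, Signal recovery by proximal forward-backward splitting, *Multiscale Model. Simul.*, **4** (2005), 1168–1200.
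7. Q. L. Dong, A. Gibali, D. Jiang, Y. C. Tang, Bounded perturbation resilience of extragradient-type methods and their applications, 2017. arXiv:1711.01937.
8. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, **23** (1986), 707–716.
9. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403–419.
10. A. Hanjing, P. Jailoka, S. Suantai, An accelerated forward-backward algorithm with a new linesearch for convex minimization problems and its applications, *AIMS Math.*, **6** (2021), 6180–6200.
11. A. Hanjing, S. Suantai, A fast image restoration algorithm based on a fixed point and optimization method, *Mathematics*, **8** (2020), 378.
12. K. Kankam, N. Pholasa, P. Cholamjiak, On convergence and complexity of the modified forward-backward method involving new linesearches for convex minimization, *Math. Methods Appl. Sci.*, **42** (2019), 1352–1362.
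13. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.
14. S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM J. Optim.*, **27** (2017), 2153–2181. arXiv:1605.00952.
15. P. Sarnmeta, W. Inthakon, D. Chumpungam, S. Suantai, On convergence and complexity analysis of an accelerated forward–backward algorithm with linesearch technique for convex minimization problems and applications to data prediction and classification, *J. Inequal. Appl.*, **2021** (2021), 141.
16. K. K. Tan, H. K. Xu, Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process, *J. Math. Anal. Appl.*, **178** (1993), 301–308.
17. P. Yatakoat, S. Suantai, A. Hanjing, On some accelerated optimization algorithms based on fixed point and linesearch techniques for convex minimization problems with applications, *Adv. Contin. Discrete Models*, **2022** (2022). doi:10.1186/s13662-022-03698-5.
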